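\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OL}{O_{\Lambda}}
\newcommand{\WL}{\Omega_{\Lambda}}
\newcommand{\tx}{\tilde x}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}

\title{Learning Every Two-Layer ReLU Network with Layer-wise NTK-DFL\\ under Strong Feature Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized federated learning (DFL), differences between the clients' data are usually treated as a cost. NTK-DFL addresses them by training linearized models on neighborhood data and averaging the results. We prove that, with strongly heterogeneous clients, these operations learn a function class that is cryptographically hard to learn from identically distributed clients. Inputs are standard Gaussian overall, but each client's inputs have standard deviation $s$ around its own random center. When $s$ is below a fixed inverse polynomial of the problem parameters, a layer-wise schedule of NTK-DFL learns every two-layer ReLU network of polynomial width and coefficient size, in high dimension and with bounded label noise. The time is polynomial for inverse-polynomial $s$ and spectral gap, and the target needs no rank, separation or sign condition. The clients start from independent Gaussian weights and train a ReLU network with an affine skip connection. A subset of them evolves the hidden layer for a single round. A few of these updates each copy one target neuron, and averaging collects the copies while the other updates cancel. We also show that strong skew is necessary: assuming that continuous LWE is hard, no polynomial-time algorithm learns all networks of width $O(d/s)$ in dimension $d$ from slightly perturbed labels.
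\end{abstract}

\section{Introduction}

Federated learning fits one model to data held by many clients \cite{fedavg}. In decentralized federated learning (DFL) there is no server, and clients average their weights with neighbors in a graph \cite{dpsgd}. The main difficulty is statistical heterogeneity. Local training pulls different clients in different directions, and convergence bounds charge for this disagreement \cite{woodworth}.

Thompson, Yue, Wong and Dai \cite{ntkdfl} proposed NTK-DFL for this setting. Each client collects Jacobians from its neighbors and runs many gradient steps on the linearized model. This procedure is called neural tangent kernel (NTK) evolution. Their experiments show that the average of the client models is much better than a typical client model. The lead over baselines grows with heterogeneity, larger deviation between clients goes with higher accuracy, and the method tolerates independent initializations. The authors attribute its success to an interaction between NTK evolution and averaging. Their theorem does not capture such an interaction. It bounds a gradient norm, and the bound worsens with heterogeneity.

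We ask what NTK evolution and averaging can learn \emph{because} the clients differ. Our test case is the class of two-layer ReLU networks with Gaussian inputs. From independent samples, this class cannot be learned in polynomial time under a standard lattice assumption \cite{lzz}.

Strong feature skew changes the answer. A client whose inputs lie in a small region usually sees an affine function, and occasionally sees one kink of the target. If exactly one neuron of its own model also switches inside the region, long NTK evolution writes the target's kink into that neuron. Almost all other updates are spread thinly over the neurons. Under independent initialization their signs are independent, so they cancel in the average. The averaged model therefore contains every target neuron that matters, although almost no client has seen any of them.

We make three contributions.
\begin{enumerate}
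\item Suppose the within-client standard deviation $s$ is below a fixed inverse polynomial of the problem parameters, and the dimension is at least logarithmic in the amount of data. We prove that one round of NTK evolution by a subset of the clients gives an averaged hidden layer that, with an affine term, can express any given two-layer ReLU target to the desired accuracy.
\item Under the same conditions, polynomially many further rounds on the output layer give small test error, on any sequence of constant-degree regular graphs with a spectral gap. Target neurons may be linearly dependent, nearly equal or nearly cancelling.
\item We prove a converse under the continuous LWE assumption. At skew level $s$, no polynomial-time algorithm learns all networks of width $O(d/s)$ from slightly perturbed labels.
\end{enumerate}

\section{Related Work}

\textbf{NTK-Based Federated Learning}\quad NTK evolution was introduced for server-based training in \cite{ntkfl}, decentralized in \cite{ntkdfl}, and combined with momentum and projection in \cite{spark}. The guarantees in \cite{ntkdfl,spark} concern approximate stationarity and treat the linearization as a source of error. We use a linearized step that moves the hidden weights far from initialization, and we bound the test error.

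\medskip\noindent\textbf{Feature Learning from Heterogeneous Data}\quad Collins et al.\ \cite{collins} showed that local updates on diverse tasks learn a shared linear representation. Li et al.\ \cite{li26} analyzed decentralized feature learning in a signal--noise model. Cornacchia, Mikulincer and Mossel showed that a random shift of the inputs makes single-index models and sparse Boolean functions easy for gradient methods \cite{cmm25}, and that random-walk data does so for juntas \cite{cmm26}. Those targets have low-dimensional structure. Ours may depend on all $d$ directions and have more than $d$ neurons. Training the hidden layer once and then fitting the output layer is a standard device in this area \cite{dls,cmm25}.

\medskip\noindent\textbf{Learning Two-Layer Networks}\quad With independent Gaussian samples, polynomial-time guarantees need conditions such as well-conditioned weights \cite{glm}. General bias-free networks of width $k$ can be learned in time $(dk/\varepsilon)^{O(k)}$ \cite{dk}. Li, Zadik and Zampetakis \cite{lzz}, building on \cite{clwe,szb}, proved cryptographic hardness at polynomial width. Our converse extends their reduction to skewed clients.

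The closest positive result is by Chen, Klivans and Meka \cite{ckm}, who learn every two-layer ReLU network in polynomial time from \emph{chosen queries}, with a purpose-built algorithm. Reading a neuron from a jump in the gradient comes from the model extraction literature \cite{milli,carlini}, and grouping nearly equal neurons follows \cite{ckm}. Subtracting two half-space regressions is Breiman's hinge-finding step \cite{breiman}, identified as a Newton step in \cite{pucar}. In our setting the data are passive and noisy. No client searches for kinks, tests candidates or aligns neurons. We show that NTK evolution and plain weight averaging make those steps unnecessary.

\section{Method: Layer-wise NTK-DFL from Independent Initializations}

\subsection{Problem Statement}

There are $M$ clients with $n$ samples each. Write $[u]_+=\max(u,0)$ and $\tx=(x,1)$. The norm $\|\cdot\|_{L^2}$ is taken under $N(0,I_d)$.

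\begin{definition}[Targets]
For $A\ge1$, the class $\mathcal F(k,A)$ consists of the functions
\[
f^*(x)=\sum_{j=1}^k c_j^*[w_j\cdot x+b_j]_+,\qquad \|w_j\|=1,\qquad \sum_{j=1}^k|c_j^*|(1+|b_j|)\le A .
\]
\end{definition}

\begin{definition}[Feature skew]
For $s\in(0,1]$, a federation is \emph{$s$-skewed} if client $i$ has inputs
\[
x_{ij}=\mu_i+s\,\xi_{ij},\qquad \mu_i\sim N(0,(1-s^2)I_d),\qquad \xi_{ij}\sim N(0,I_d),\qquad j\le n,
\]
where all $\mu_i$ and $\xi_{ij}$ are independent.
\end{definition}

Every input has law $N(0,I_d)$, whatever the value of $s$. The case $s=1$ is the IID setting, and smaller $s$ means more heterogeneity. The goal is a single model within $\varepsilon$ of $f^*$ in $L^2$. Clients train the network
\[
f(x;U,\alpha)=a_0\cdot\tx+\sum_{r=1}^m a_r[u_r\cdot\tx]_+ .
\]
The hidden layer $U$ has rows $u_r\in\R^{d+1}$. The output layer $\alpha=(a_0,a_1,\dots,a_m)$ includes the skip weights $a_0\in\R^{d+1}$.

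\subsection{Training Protocol}\label{sec:protocol}

Each round uses a $\kappa$-regular graph. We put $q=\kappa+1$.

\medskip\noindent\textbf{Averaging and NTK Evolution}\quad In every round, each client first replaces its weights by their mean over its closed neighborhood. A client that \emph{evolves} a layer then linearizes $f$ in that layer at the averaged weights. It takes $T$ gradient steps on half the mean squared error of the linearized model over the $qn$ samples of the neighborhood. This is the update of \cite{ntkdfl} for a scalar output, in discrete time and with a fixed number of steps.

\medskip\noindent\textbf{Initialization}\quad Independently, each client draws the entries of $U$ from $N(0,s^4)$ and $a_1,\dots,a_m$ from $N(0,q/M^2)$. It sets $a_0=0$.

\medskip\noindent\textbf{Schedule}\quad Let $C$ be a large constant and let $\lambda$ be as in Assumption~\ref{as:graph} below. Set
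\[
m=\lceil s^{-3/4}\rceil,\quad M_0=\lceil s^{-4/3}\rceil,\quad T=\lceil s^{-3}\rceil,\quad t_1=s^{-17/8},\quad t_2=s^{-1/14},\quad \gamma=(1-\lambda)s^{C}.
\]
\begin{enumerate}
\item In the first round, $M_0$ \emph{active} clients with disjoint closed neighborhoods evolve the hidden layer with step size $M^2t_1/T$.
\item For $K_1=\lceil C\log(M/\gamma)/(1-\lambda)\rceil$ rounds, clients only average.
\item For $K_2=\lceil t_2/\gamma\rceil$ rounds, all clients evolve the output layer with step size $\gamma/T$.
\end{enumerate}

\noindent\textbf{Final Model Averaging}\quad The output $\hat f$ is the network whose weights are the mean of all clients' weights.

\section{Theoretical Analysis}

\begin{assumption}[Labels]\label{as:label}
The labels are $y_{ij}=f^*(x_{ij})+\zeta_{ij}+e_{ij}$. The errors $e_{ij}$ may be random and may depend on all inputs, with $|e_{ij}|\le s^2$. The noises $\zeta_{ij}$ have mean zero and satisfy $|\zeta_{ij}|\le A$. They are independent of each other, of the inputs and of the errors. The initialization is independent of the data.
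\end{assumption}

\begin{assumption}[Graphs]\label{as:graph}
The graphs and the active clients are fixed in advance. The first graph contains $M_0$ disjoint closed neighborhoods. In every later round, the averaging matrix $W$ satisfies $\|W-\mathbf 1\mathbf 1^\top/M\|_{\mathrm{op}}\le\lambda<1$.
\end{assumption}

The condition on the first graph holds whenever $M\ge q^2M_0$, by greedy selection. It also holds for a union of $M_0$ cliques, which is the clustered topology of \cite{ntkdfl}.

\begin{theorem}\label{thm:main}
For every $\kappa$ there is a constant $C$ with the following property. Let $f^*\in\mathcal F(k,A)$ and $\varepsilon\in(0,1)$. Consider an $s$-skewed federation that satisfies Assumptions~\ref{as:label} and~\ref{as:graph}, with
\[
s\le\Big(\frac{\varepsilon}{dkA}\Big)^{C},\qquad n\ge s^{-5},\qquad d\ge C\log(Mn).
\]
With probability at least $0.99$, the protocol of Section~\ref{sec:protocol} has both of these properties.
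\begin{enumerate}
\item[(a)] The mean $\bar U$ of the hidden layers after the first round admits an output layer $\alpha^*$ with $\|f(\cdot\,;\bar U,\alpha^*)-f^*\|_{L^2}\le\varepsilon/2$.
\item[(b)] The final averaged model satisfies $\|\hat f-f^*\|_{L^2}\le\varepsilon$.
\end{enumerate}
The width, the number of local steps and the number of rounds are polynomial in $1/s$ and $1/(1-\lambda)$.
\end{theorem}

\begin{corollary}\label{cor:poly}
Fix $\kappa$ and $c>0$, and suppose that $k$, $A$, $1/\varepsilon$ and $1/(1-\lambda)$ are at most $d^c$. Let $s=d^{-c'}$ for a constant $c'\ge C(1+3c)$. Under Assumptions~\ref{as:label} and~\ref{as:graph}, and for large $d$, the protocol learns every $f^*\in\mathcal F(k,A)$ to error $\varepsilon$ with probability $0.99$, using polynomially many clients, samples and arithmetic operations.
\end{corollary}

The corollary follows by taking $n=\lceil s^{-5}\rceil$ and $M=\Theta(s^{-4/3})$. We next show that the skew has to be strong.

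\begin{assumption}[Continuous LWE]\label{as:clwe}
Let $w$ be a uniformly random unit vector. For every constant $c>0$, no polynomial-time algorithm distinguishes the following two sources of independent samples with constant advantage. In both, $x\sim N(0,I_d)$.
\begin{itemize}
\item Planted: $(x,\ \sqrt d\,w\cdot x+z \bmod 1)$, with independent $z\sim N(0,d^{-2c})$.
\item Null: $(x,u)$, with independent $u$ uniform on $[0,1)$.
\end{itemize}
\end{assumption}

Bruna, Regev, Song and Tang \cite{clwe} derive this from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

\begin{theorem}\label{thm:hard}
Suppose Assumption~\ref{as:clwe} holds. Let $M$, $n$ and $1/s^2$ be integers bounded by a polynomial in $d$. There are $k=O(d/s)$ and $A=d^{O(1)}$ such that no polynomial-time algorithm learns every $f^*\in\mathcal F(k,A)$ to error $1/10$, with probability $2/3$, from $s$-skewed federations satisfying Assumption~\ref{as:label}. This holds even if the algorithm sees all data and client identities, $\zeta_{ij}=0$, and the $|e_{ij}|$ are below any fixed inverse polynomial.
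\end{theorem}

At $s=1$, Theorem~\ref{thm:hard} gives a class of width $O(d)$ that no efficient method learns from IID clients. By Corollary~\ref{cor:poly}, layer-wise NTK-DFL learns the same class, under the same test distribution, from sufficiently skewed clients. More generally, suppose that $s$ is a sufficiently small inverse polynomial and that $A$ may grow as a fixed polynomial in $dk$. The two theorems then place the largest efficiently learnable width between two powers of $1/s$. The powers are far apart, and we have not optimized them.

The proof of Theorem~\ref{thm:main} compares two kinds of first-round update. We ignore factors polynomial in $dkA/\varepsilon$. A typical update has size $1/m$ in each neuron and a random sign. The $M_0$ updates therefore add up to $\sqrt{M_0}/m\approx s^{1/12}$ per neuron. With probability at least about $s^{41/32}$, an update instead places a given target neuron, at size $s^{1/32}$, into a single row. This probability is much larger than $1/M_0$, and this size is much larger than $s^{1/12}$. Every relevant target neuron is thus found by some client and survives averaging. Appendix~\ref{app:math} contains the complete proofs.

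\section{Conclusion and Future Work}

Under strong Gaussian feature skew, layer-wise NTK-DFL learns all two-layer ReLU networks of polynomial size. Under a lattice assumption, skew of polynomial strength is needed by any efficient method. The proof gives each ingredient of NTK-DFL a role. Heterogeneity isolates single kinks, long evolution turns a kink into a neuron, deviation between clients makes the remaining updates cancel, and averaging assembles the network.

The result is a statement about polynomial time, and its exponents are far too large to describe the experiments of \cite{ntkdfl}. It uses a layer-wise schedule, a skip connection and a prescribed number of active clients. It separates skewed data from IID data, and not decentralized from centralized algorithms, since a server holding the same data could simulate the protocol. We also do not prove that a shared initialization fails. Open problems include removing the dependence of $s$ on $d$, training both layers together, and extending the mechanism to deeper networks.

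\appendix
\section{Mathematical Analysis}\label{app:math}

Until the proof of Theorem~\ref{thm:hard}, we work under the hypotheses of Theorem~\ref{thm:main}. Put $\Lambda=dkA/\varepsilon$. The symbols $\OL$ and $\WL$ hide factors $\Lambda^{O(1)}$ whose constants may depend on $\kappa$ but not on $C$. Since $s\le\Lambda^{-C}$, taking $C$ large makes any term $\OL(s^c)$ with fixed $c>0$ smaller than any fixed power of $1/\Lambda$. The condition on $d$ similarly gives $e^{-\Omega(d)}\le s^{10}/(Mn)$.

Weight matrices carry the Frobenius norm. We write $\|\cdot\|_\emp$ for the root mean square over the samples under discussion, and $\varphi$ for the standard normal density.

\subsection{Three Preliminary Lemmas}

\begin{lemma}[Linear evolution]\label{lem:gd}
Let $J$ have $N$ rows, let $H=J^\top J/N$, and suppose $\eta\|H\|_{\mathrm{op}}\le1$. Start at zero and take $T$ gradient steps of size $\eta$ on $\frac12\|y-JV\|_\emp^2$. Call the result $V_T$ and put $t=\eta T$.
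\begin{enumerate}
\item[(a)] For every $V'$,
\[
\|V_T\|\le\|V'\|+\sqrt t\,\|y-JV'\|_\emp,\qquad \|y-JV_T\|_\emp\le\|y-JV'\|_\emp+\|V'\|/\sqrt t .
\]
\item[(b)] If $V'$ is a least-squares solution, then $\|V_T\|\le\|V'\|$ and $\|J(V_T-V')\|_\emp\le\|V'\|/\sqrt t$.
\item[(c)] We have $\|V_T\|\le t\|J^\top y\|/N$. If the entries of $y$ are independent, centered and bounded by $A$, then $\E\|V_T\|^2\le A^2t\operatorname{rank}(J)/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $V_T=p(H)J^\top y/N$ with $p(\sigma)=\eta\sum_{u<T}(1-\eta\sigma)^u$. For $0\le\sigma\le1/\eta$,
\[
0\le p(\sigma)\le t,\qquad \sigma p(\sigma)=1-(1-\eta\sigma)^T\le1,\qquad \sigma p(\sigma)^2\le t,\qquad \sigma(1-\eta\sigma)^{2T}\le1/t .
\]
Write $y=JV'+(y-JV')$ and use the singular value decomposition of $J$ to obtain (a). In (b), the second summand is annihilated by $J^\top$. Part (c) follows from $p\le t$ and $\E\|V_T\|^2\le (A^2/N)\operatorname{tr}(Hp(H)^2)$.
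\end{proof}

We next identify the target neurons that must be found. Since $[u]_+=(u+|u|)/2$, the target is an affine function plus $\sum_jc_j|w_j\cdot x+b_j|$, where $c_j=c_j^*/2$. In this expression, each pair $(w_j,b_j)$ may be replaced by its negative.

Join $j$ and $j'$ if $(w_j,b_j)$ is within $\sqrt s$ of $\pm(w_{j'},b_{j'})$, and call the connected components \emph{groups}. Choose a representative $(w_\cC,b_\cC)$ in each group $\cC$. After changing signs along a spanning tree, every member is within $k\sqrt s$ of the representative. Put $c_\cC=\sum_{j\in\cC}c_j$ and $\delta=\varepsilon/(16kA)$. Call $\cC$ \emph{essential} if $|c_\cC|\ge\delta$ and $\varphi(b_\cC)\ge\delta^2$. In that case $|b_\cC|=\OL(1)$.

\begin{lemma}[Essential groups suffice]\label{lem:groups}
There is $\theta_0\in\R^{d+1}$ with $\|\theta_0\|=\OL(1)$ such that
\[
\Big\|f^*-\theta_0\cdot\tx-\sum_{\cC\text{ essential}}c_\cC|w_\cC\cdot x+b_\cC|\Big\|_{L^2}\le\varepsilon/4+\OL(\sqrt s).
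\]
\end{lemma}

\begin{proof}
Replacing every neuron by its representative costs $\OL(\sqrt s)$. If $|c_\cC|<\delta$, replace $|w_\cC\cdot x+b_\cC|$ by the constant $|b_\cC|$, at cost at most $\delta$. For every other nonessential group, replace it by $\operatorname{sign}(b_\cC)(w_\cC\cdot x+b_\cC)$. For a standard normal $Z$, the squared error of this replacement is $4\E[Z-|b_\cC|]_+^2\le6\varphi(b_\cC)$, so the cost is at most $3\delta|c_\cC|$. The total is at most $k\delta+3A\delta\le\varepsilon/4$. The bound on $\theta_0$ follows from $\sum_j|c_j|(1+|b_j|)\le A$.
\end{proof}

\begin{lemma}[Two half-space regressions]\label{lem:half}
Let $w$ and $\hat g$ be unit vectors with $\rho=w\cdot\hat g\in(0,1/2]$, and let $|\tau|\le1$. Let $\psi(u)=\sum_jc_j|u+\tau_j|$ with $\sum_j|c_j|\le A$, and put $h=\sum_jc_j\varphi(\tau_j)$. For $\xi\sim N(0,I_d)$, let $\beta_\pm$ be the slope of the best affine $L^2$ fit to $\psi(w\cdot\xi)$ conditional on $\pm(\hat g\cdot\xi+\tau)>0$. Then
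\[
\beta_+-\beta_-=\omega\rho h\,w+O(A\rho^2)
\]
for a number $\omega=\omega(\tau)$ with $1\le\omega=O(1)$.
\end{lemma}

\begin{proof}
Write $w=\rho\hat g+\rho'w'$, where $w'$ is a unit vector orthogonal to $\hat g$ and $\rho'=\sqrt{1-\rho^2}$. Put $Z=\hat g\cdot\xi$, $Z'=w'\cdot\xi$ and $\Psi(u)=\E\psi(u+\rho'Z')$. Then
\[
\Psi''(u)=\frac2{\rho'}\sum_jc_j\varphi\Big(\frac{u+\tau_j}{\rho'}\Big).
\]
Hence $\Psi''$ and $\Psi'''$ are $O(A)$, and $\Psi''(0)=2h+O(A\rho^2)$, uniformly in the $\tau_j$.

On either half-space, the component of $\xi$ orthogonal to $\hat g$ remains standard normal and independent of $Z$. The conditional variance of $Z$ is bounded below and its conditional moments are bounded, because $|\tau|\le1$. The slope along $\hat g$ is therefore
\[
\frac{\operatorname{Cov}_\pm(\Psi(\rho Z),Z)}{\operatorname{Var}_\pm Z}=\rho\Psi'(0)+O(A\rho^2).
\]
By Gaussian integration by parts, the slope along $w'$ is
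\[
\rho'\,\E_\pm\Psi'(\rho Z)=\rho'\big(\Psi'(0)+2\rho h\,\E_\pm Z\big)+O(A\rho^2).
\]
The slopes in all directions orthogonal to $\hat g$ and $w'$ vanish. Subtract the two fits and use $\rho'w'=w-\rho\hat g$. This gives the claim with
\[
\omega=2(\E_+Z-\E_-Z)=\frac{2\varphi(\tau)}{\Pr(Z>-\tau)\Pr(Z<-\tau)}\ge8\varphi(1)>1. \qedhere
\]
\end{proof}

\subsection{The First Round in One Neighborhood}

Fix an active client, and number the clients of its closed neighborhood $l=1,\dots,q$. After the first averaging step, its output weights are $a_r/M$ and its hidden rows are $s^2g_r/\sqrt q$. In this subsection and the next, $a_r\sim N(0,1)$ and $g_r\sim N(0,I_{d+1})$ denote these standardized variables, which are all independent. Let $g_r'$ consist of the first $d$ coordinates of $g_r$. For a matrix $V$ with rows $v_r$, define
\[
F_V(x)=\sum_{r=1}^m a_r\,\mathbf 1\{g_r\cdot\tx>0\}\,v_r\cdot\tx .
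\]
By homogeneity of the ReLU, the linearized network with hidden layer $U$ equals $F_U/M$.

Let $J$ be the matrix of the map $V\mapsto F_V$ on the $qn$ samples. Let $V$ and $V^\zeta$ be the iterates of Lemma~\ref{lem:gd} with $\eta=t_1/T$, for the labels $f^*+e$ and $\zeta$ respectively. If $U_0$ is the hidden layer before evolution, then the evolved hidden layer is
\begin{equation}\label{eq:evolved}
(I-\eta H)^TU_0+M(V+V^\zeta).
\end{equation}

Target neuron $j$ \emph{touches} client $l$ if $|w_j\cdot\mu_l+b_j|\le2s\sqrt d$. Model neuron $r$ \emph{touches} client $l$ if $|g_r\cdot\tilde\mu_l|\le2s\sqrt d\,\|g_r'\|$. Each event has probability $\OL(s)$. For model neurons this holds even conditionally on the centers, because the last coordinate of $g_r$ has bounded density. A model neuron is \emph{free} if it touches none of the $q$ clients.

Define the $q\times m$ matrix $B$ by $B_{lr}=a_r\mathbf 1\{r\text{ is free}\}\mathbf 1\{g_r\cdot\tilde\mu_l>0\}$. Let $\cR$ be the event that the following conditions hold.
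\begin{enumerate}
\item[(R1)] Every $\|\mu_l\|\le2\sqrt d$, and the cosine between any two distinct $\tilde\mu_l$ is at most $1/(4q)$ in absolute value.
\item[(R2)] Every $\|\xi_{lj}\|\le2\sqrt d$, and $\frac1n\sum_j\tilde\xi_{lj}\tilde\xi_{lj}^\top\succeq I/2$ for each $l$.
\item[(R3)] $\sum_ra_r^2\le2m$ and $BB^\top\succeq mI/8$.
\end{enumerate}
On $\cR$, a neuron that does not touch a client is affine on that client's samples. Also $\|H\|_{\mathrm{op}}=\OL(m)$, so $\eta\|H\|_{\mathrm{op}}=\OL(s^{1/8})\le1$ and Lemma~\ref{lem:gd} applies. We will use the following consequence of $x=\mu_l+s\xi$ and (R1):
\begin{equation}\label{eq:coords}
\text{an affine function with coefficients $\OL(sz)$ in $\tilde\xi$ has coefficients $\OL(z)$ in $\tx$.}
\end{equation}

\begin{lemma}[Free neurons fit the affine parts]\label{lem:regular}
We have $\Pr(\cR)\ge1-s^9$. On $\cR$ the following hold.
\begin{enumerate}
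\item[(a)] For any $\theta_1,\dots,\theta_q\in\R^{d+1}$ there is $V'$, supported on free neurons, such that $F_{V'}=\theta_l\cdot\tx$ on the samples of each client $l$ and $\|V'\|^2\le(8/m)\sum_l\|\theta_l\|^2$.
\item[(b)] The affine least-squares fit to $f^*+e$ on any one client has coefficients $\OL(1)$ in $\tx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian concentration gives (R1) and (R2), except with probability $O(ne^{-\Omega(d)}+e^{-\Omega(n)})$. Fix centers that satisfy (R1). If $\tilde\mu_l$ and $\tilde\mu_{l'}$ have cosine $z$, then
\[
\E B_{lr}B_{l'r}=\frac14+\frac{\arcsin z}{2\pi}+\OL(s).
\]
Thus $\E BB^\top/m$ differs from $(\mathbf 1\mathbf 1^\top+I)/4$ by at most $1/16+\OL(s)$ in operator norm. The columns of $B$ are independent and sub-Gaussian. Bernstein's inequality, applied to each entry of $BB^\top$ and to $\sum_r a_r^2$, gives (R3) except with probability $e^{-\Omega(m)}$.

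For (a), take $V'=B^\top(BB^\top)^{-1}\Theta$, where $\Theta$ has rows $\theta_l$. For (b), note that $f^*$ is $A$-Lipschitz. The labels therefore equal the constant $f^*(\mu_l)=\OL(1)$ up to an error $\OL(s)$. By (R2), the fit to this error has coefficients $\OL(s)$ in $\tilde\xi$. Now apply \eqref{eq:coords}.
\end{proof}

\begin{lemma}[Updates are small on average]\label{lem:moment}
$\E\big[\|V\|^2\mathbf 1_\cR\big]=\OL(s^{3/4})$.
\end{lemma}

\begin{proof}
We work on $\cR$ and distinguish three cases.

If no target neuron touches a client, then $f^*$ is affine on each client, with coefficients $\OL(1)$. Lemmas~\ref{lem:regular}(a) and~\ref{lem:gd}(a) give $\|V\|\le\OL(m^{-1/2})+\sqrt{t_1}\,s^2=\OL(m^{-1/2})$.

If all model neurons are free, then every $F_{V'}$ is affine on each client. By Lemma~\ref{lem:regular}, there is a least-squares solution of norm $\OL(m^{-1/2})$. Lemma~\ref{lem:gd}(b) gives the same bound for $V$.

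Otherwise, some target neuron and some model neuron each touch a client. Conditioning on the centers shows that this has probability $\OL(s)\cdot\OL(ms)=\OL(s^{5/4})$. Use Lemma~\ref{lem:regular}(a) to fit the constants $f^*(\mu_l)$, leaving residuals $\OL(s)$. Lemma~\ref{lem:gd}(a) gives $\|V\|=\OL(m^{-1/2}+s\sqrt{t_1})=\OL(s^{-1/16})$.

Altogether, the expectation is $\OL(1/m+s^{5/4-1/8})=\OL(s^{3/4})$.
\end{proof}

\begin{lemma}[Some updates copy a target neuron]\label{lem:discover}
For each essential group $\cC$ there is an event $\mathcal D_\cC\subseteq\cR$ of probability $\WL(s^{41/32})$. On this event, exactly one model neuron $r$ is not free, and the corresponding row of $V$ satisfies
\[
v_r=\nu\,(w_\cC,b_\cC)+\OL(s^{1/16})\qquad\text{for some $\nu$ with }|\nu|=\WL(s^{1/32}).
\]
The event depends only on the neighborhood's inputs and the pairs $(a_r,g_r)$. It is invariant under permuting these pairs and under negating all the $a_r$.
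\end{lemma}

\begin{proof}
Write $(w,b)=(w_\cC,b_\cC)$. We impose conditions on the centers, the initialization and the samples, and then compute the update.

\emph{Step 1: the centers.} Put $\tau_j=(w_j\cdot\mu_1+b_j)/s$ and $h=\sum_{j\in\cC}c_j\varphi(\tau_j)$. Given $\mu_1$, the quantity $\varphi(\tau_j)/s$ is the density of $w_j\cdot(\mu_1+s\xi)$ at $-b_j$. This variable is unconditionally standard normal, so $\E\varphi(\tau_j)=s\varphi(b_j)$. Therefore
\[
|\E h|=s\big|c_\cC\varphi(b)+\OL(\sqrt s)\big|\ge s\delta^3/2 .
\]
Let $\mathcal T$ be the event that some member of $\cC$ touches client $1$. Then $\Pr(\mathcal T)\le2ks\sqrt d$. We always have $|h|\le A$, and outside $\mathcal T$ we have $|h|\le Ae^{-2d}\le s^2$. With $h_0=\delta^3/(16k\sqrt d)$, it follows that
\[
A\Pr(\mathcal T,\ |h|\ge h_0)\ge s\delta^3/2-s^2-h_0\Pr(\mathcal T)\ge s\delta^3/4 .
\]

We now exclude the other groups. Take $j\in\cC$ and $j'\notin\cC$, with the sign of $(w_{j'},b_{j'})$ chosen so that $w_j\cdot w_{j'}\ge0$. Put $\vartheta=\|w_j-w_{j'}\|$. If $\vartheta\ge\sqrt s/(8\sqrt d)$, then $(w_j\cdot\mu_1,w_{j'}\cdot\mu_1)$ has density $O(1/\vartheta)$. Both neurons then touch client $1$ with probability $\OL(s^{3/2})$. For smaller $\vartheta$ we have $|b_j-b_{j'}|\ge\sqrt s/2$. Under (R1), the two pre-activations at $\mu_1$ then differ by at least $\sqrt s/4$, so the neurons cannot both touch.

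Hence, with probability $\WL(s)$, the centers satisfy (R1), $\mathcal T$ holds, $|h|\ge h_0$, and no target neuron outside $\cC$ touches client $1$. Fix such centers. They also satisfy
\begin{equation}\label{eq:onkink}
w\cdot\mu_1+b=\OL(\sqrt s).
\end{equation}

\emph{Step 2: the initialization.} For a model neuron $r$, put $\hat g=g_r'/\|g_r'\|$, $\rho=w\cdot\hat g$ and $\tau=g_r\cdot\tilde\mu_1/(s\|g_r'\|)$. Call $r$ \emph{suitable} if
\[
1\le|a_r|\le2,\qquad s^{1/32}\le\rho\le2s^{1/32},\qquad|\tau|\le1,
\]
and $r$ touches no client other than client $1$.

Write $g_r'=zw+g_\perp$ with $g_\perp$ orthogonal to $w$. With probability $\Omega(d^{-1/2})$ we have $|g_\perp\cdot\mu_1|\le1$ and $1\le\|g_\perp\|\le2\sqrt d$. Given such a $g_\perp$, the condition on $\rho$ holds on an interval of $z$ of length at least $s^{1/32}$. On this interval $z=\OL(s^{1/32})$, so $|g_r'\cdot\mu_1|\le2$. The condition on $\tau$ then restricts the last coordinate of $g_r$ to a subinterval of $[-3,3]$ of length at least $2s$. Thus the three displayed conditions, together with $\|g_r'\|\le3\sqrt d$, have probability $\WL(s^{33/32})$.

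For $l\ne1$, the pair $(g_r\cdot\tilde\mu_1,g_r\cdot\tilde\mu_l)$ has bounded density by (R1). Excluding a second touched client therefore removes probability $\OL(s^2)$.

Independently, the other $m-1$ neurons are all free with probability $1-\OL(ms)\ge1/2$. The resulting events are disjoint for different $r$. So with probability $\WL(ms^{33/32})=\WL(s^{9/32})$, one neuron $r$ is suitable and all others are free. Fix such an initialization.

\emph{Step 3: the samples.} Neuron $r$ divides client $1$ into the two halves $\pm(\hat g\cdot\xi+\tau)>0$, with indicators $\mathbf 1_\pm$. Let $\psi(u)=\sum_{j\in\cC}c_j|u+\tau_j|$ and $\psi_0=\psi-\psi(0)$. The function $\psi_0$ is $A$-Lipschitz. By Chebyshev's inequality, with probability at least $1/2$ the empirical means over client $1$ of
\[
\mathbf 1_\pm\tilde\xi\tilde\xi^\top\qquad\text{and}\qquad\mathbf 1_\pm\psi_0(w\cdot\xi)\tilde\xi
\]
are all within $\OL(n^{-1/2})$ of their expectations. Since $|\tau|\le1$, both empirical matrices then have smallest eigenvalue at least an absolute constant.

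Let $\mathcal D_\cC$ be the intersection of $\cR$ with the events of Steps 1--3. Its probability is $\WL(s\cdot s^{9/32})-s^9=\WL(s^{41/32})$, and it has the stated invariances.

\emph{Step 4: the update.} By Lemma~\ref{lem:regular}(a), the functions $F_{V'}$ on the samples are exactly those that are affine on each client $l\ge2$ and on each half of client $1$. For every $V'$, the two affine pieces on client $1$ differ by $a_rv_r'\cdot\tx$. The least-squares problem thus splits into $q+1$ separate affine regressions.

On client $1$, the labels $f^*+e$ have the form
\[
\theta\cdot\tx+s\big(\psi_0(w\cdot\xi)+\OL(\sqrt s)\big),\qquad\|\theta\|=\OL(1).
\]
Indeed, neurons outside $\cC$ are affine there, and $\|w_j-w\|\le k\sqrt s$ for $j\in\cC$. The term $\theta\cdot\tx$ is fitted exactly on both halves and cancels in the difference. By Step 3, the fits to the bracket have slopes $\beta_\pm+\OL(\sqrt s)$ in $\xi$ and intercepts $\OL(1)$, with $\beta_\pm$ as in Lemma~\ref{lem:half}. The difference of the two fits is consequently
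\[
\big(\omega\rho h\,w+\OL(\rho^2+\sqrt s)\big)\cdot(x-\mu_1)+\OL(s).
\]
By \eqref{eq:onkink} and Lemma~\ref{lem:regular}, there is a least-squares solution $V'$ with
\[
\|V'\|=\OL(1),\qquad a_rv_r'=\omega\rho h\,(w,b)+\OL(s^{1/16}).
\]

Lemma~\ref{lem:gd}(b) gives $\|F_V-F_{V'}\|_\emp=\OL(t_1^{-1/2})=\OL(s^{17/16})$. By the eigenvalue bound in Step 3, both affine pieces of $F_V-F_{V'}$ on client $1$ have coefficients $\OL(s^{17/16})$ in $\tilde\xi$. By \eqref{eq:coords}, $a_r(v_r-v_r')=\OL(s^{1/16})$. The claim follows with $\nu=\omega\rho h/a_r$.
\end{proof}

\subsection{Averaging the Updates}

\begin{lemma}[The averaged hidden layer]\label{lem:average}
With probability at least $0.995$, the following hold. Every active neighborhood satisfies $\cR$. Every client's initial layers have norm at most $\sqrt s$. Moreover $\|\bar U\|=\OL(s^{-7/24})$, and there is an output layer $\alpha^*$ with
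\[
\|\alpha^*\|=\OL(s^{-1/32}),\qquad\|f(\cdot\,;\bar U,\alpha^*)-f^*\|_{L^2}\le\varepsilon/2 .
\]
\end{lemma}

\begin{proof}
The first two statements fail with probability $O(s)$, by Lemma~\ref{lem:regular}, Gaussian concentration and a union bound. Let $V_i$ and $V_i^\zeta$ be the updates of active client $i$, redefined to be zero if its event $\cR$ fails. Neighbor averaging preserves the mean over clients. When the first two statements hold, \eqref{eq:evolved} therefore gives
\begin{equation}\label{eq:sum}
\bar U=\sum_iV_i+\sum_iV_i^\zeta+O(\sqrt s).
\end{equation}
Given the inputs and the initialization, the $V_i^\zeta$ are independent and centered. By Lemma~\ref{lem:gd}(c),
\begin{equation}\label{eq:noise}
\E\Big\|\sum_iV_i^\zeta\Big\|^2=\OL(M_0t_1m/n)=\OL(s^{19/24}).
\end{equation}

The active neighborhoods are disjoint, so their averaged initializations are independent. In each neighborhood, independently permute the neurons at random and multiply all the $a_r$ by one random sign. This leaves the joint law of the data and these initializations unchanged. It permutes the rows of $V_i$ and multiplies $V_i$ by that sign. Cross terms therefore vanish, and Lemma~\ref{lem:moment} gives
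\begin{equation}\label{eq:frob}
\E\Big\|\sum_iV_i\Big\|^2=\sum_i\E\|V_i\|^2=\OL(s^{-7/12}).
\end{equation}

Fix an essential group $\cC$. The events $\mathcal D_\cC$ of different active clients are independent. At least one occurs, except with probability
\[
\exp\big(-\WL(M_0s^{41/32})\big)=\exp\big(-\WL(s^{-5/96})\big).
\]
Let $i^*$ be the first active client for which it occurs, and let $r^*$ be that client's non-free neuron. The randomization above does not change $i^*$. Condition on everything except the permutations and signs of the other active clients. Their rows $(V_i)_{r^*}$ are then independent and symmetric, with second moments $\|V_i\|^2/m$. Hence
\begin{equation}\label{eq:row}
\E\Big[\mathbf 1\{i^*\text{ exists}\}\Big\|\sum_{i\ne i^*}(V_i)_{r^*}\Big\|^2\Big]\le\frac1m\sum_i\E\|V_i\|^2=\OL(s^{1/6}).
\end{equation}

Apply Markov's inequality to \eqref{eq:noise} and \eqref{eq:frob} with failure probability $10^{-3}$ each. Apply it to \eqref{eq:row} with failure probability $10^{-3}/k$ for each essential group. With \eqref{eq:sum}, this gives the bound on $\|\bar U\|$. With Lemma~\ref{lem:discover}, it also shows that every essential group has a row $\bar u$ of $\bar U$ satisfying
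\[
\bar u/\nu=(w_\cC,b_\cC)+\OL(s^{1/32}),\qquad|\nu|=\WL(s^{1/32}).
\]
The function $(2[\bar u\cdot\tx]_+-\bar u\cdot\tx)/|\nu|$ is within $\OL(s^{1/32})$ of $|w_\cC\cdot x+b_\cC|$ in $L^2$. Substitute these functions into Lemma~\ref{lem:groups}, and assign all affine terms to the skip connection. This defines $\alpha^*$.
\end{proof}

\subsection{Training the Output Layer}

In this subsection, $\|\cdot\|_\emp$ refers to all $Mn$ samples. The hidden layer depends on these samples, so we need bounds that are uniform over networks.

\begin{lemma}[Uniform convergence]\label{lem:uniform}
With probability at least $0.997$, all inputs have norm at most $4\sqrt d$, and every finite sum $G=\sum_r\alpha_r[u_r\cdot\tx]_+$ satisfies
\[
\big|\|G\|_\emp^2-\|G\|_{L^2}^2\big|=\OL\Big(\frac{\Gamma^2}{\sqrt M}\Big),\qquad
\Big|\frac1{Mn}\sum_{i,j}\zeta_{ij}G(x_{ij})\Big|=\OL\Big(\frac{\Gamma}{\sqrt{Mn}}\Big),
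\]
where $\Gamma=\sum_r|\alpha_r|\|u_r\|$.
\end{lemma}

\begin{proof}
By scaling, assume $\Gamma\le1$. The bound on the inputs fails with probability $Mn\,e^{-\Omega(d)}$. Restricting $G$ to the ball of radius $4\sqrt d$ changes $\|G\|_{L^2}^2$ by $\OL(1/M)$.

We use symmetrization and the contraction inequality \cite{bm}. On $N$ points of this ball, the linear functions $u\cdot\tx$ with $\|u\|\le1$ have Rademacher complexity $O(\sqrt{d/N})$. Applying the ReLU and taking the symmetric convex hull preserve this bound up to a constant. Squaring is $O(\sqrt d)$-Lipschitz on the range of these functions, so the functions $G^2$ have complexity $O(d/\sqrt N)$.

For each fixed $j$, the points $x_{1j},\dots,x_{Mj}$ are independent standard Gaussians. The expected supremum of the first deviation, for the restricted functions on these $M$ points, is thus $O(d/\sqrt M)$. Averaging over $j$ preserves this bound. For the second deviation, condition on the inputs and symmetrize the $Mn$ independent noises. Its expected supremum is $O(A\sqrt{d/(Mn)})$. Markov's inequality completes the proof.
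\end{proof}

Affine terms are covered by this lemma, because $a_0\cdot\tx=[a_0\cdot\tx]_+-[-a_0\cdot\tx]_+$. Write $\chi(x)=(\tx,[\bar U\tx]_+)$, so that $f(x;\bar U,\alpha)=\alpha\cdot\chi(x)$. Let $\alpha_{\mathrm{in}}$ be the mean initial output layer.

\begin{lemma}[Tracking pooled gradient descent]\label{lem:track}
On the events of Lemmas~\ref{lem:average} and~\ref{lem:uniform}, the final averaged model has hidden layer $\bar U$. Its output layer $\hat\alpha$ is within $s$ of the result of $K_2$ gradient steps of size $\gamma$ on $\frac12\|y-\alpha\cdot\chi\|_\emp^2$, started at $\alpha_{\mathrm{in}}$.
\end{lemma}

\begin{proof}
The hidden layer is not trained after the first round, and averaging preserves means. This gives the first claim. Below, $P$ denotes a quantity at most $s^{-O(1)}$, with exponent independent of $C$. It may change from line to line.

By \eqref{eq:evolved} and Lemma~\ref{lem:gd}(a), all weights have norm at most $MP$ after the first round. After $K_1$ averaging rounds, each client is within $\lambda^{K_1}M^{3/2}P\le\gamma$ of the mean. The hidden layers stay within $\gamma$ of $\bar U$ from then on.

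An inner step of the last stage has the form $\alpha\mapsto(I-\gamma H_i/T)\alpha+\gamma h_i/T$. Here $H_i\succeq0$ and $\|H_i\|_{\mathrm{op}},\|h_i\|\le P$. The linear part is nonexpansive and $\gamma K_2\le2t_2$. All output layers and gradients therefore remain bounded by $P$, and a client moves by at most $\gamma P$ during one evolution.

Let $D$ be the root mean square distance of the output layers from their mean $\bar\alpha$. One round replaces $D$ by at most $\lambda D+\gamma P$. Hence $D\le\gamma P/(1-\lambda)$ throughout.

Let $\mathcal L_i$ be the loss of neighborhood $i$ computed with the common features $\chi$. If client $i$ begins an evolution at $\alpha_i$, its displacement differs from $-\gamma\nabla\mathcal L_i(\bar\alpha)$ by at most $\gamma P(\gamma+\|\alpha_i-\bar\alpha\|)$. The graph is regular, so the mean of the $\mathcal L_i$ is the pooled loss. Thus $\bar\alpha$ takes a pooled gradient step with error at most $\gamma^2P/(1-\lambda)$.

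The pooled step is nonexpansive, so these errors accumulate to at most $2t_2\gamma P/(1-\lambda)=2t_2Ps^C$. This is at most $s$ for large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the events of Lemmas~\ref{lem:average} and~\ref{lem:uniform}, which hold together with probability at least $0.99$. Part (a) is contained in Lemma~\ref{lem:average}.

On the samples, $\|\chi(x)\|=\OL(s^{-7/24})$. Let $\alpha'$ be the pooled iterate of Lemma~\ref{lem:track}, computed with the labels $f^*+e$ in place of $y$. The second bound of Lemma~\ref{lem:uniform} gives
\[
\Big\|\frac1{Mn}\sum_{i,j}\zeta_{ij}\chi(x_{ij})\Big\|=\OL(s^2).
\]
By linearity and Lemma~\ref{lem:gd}(c), the noise changes the pooled iterate by $\OL(t_2s^2)\le s$. Hence $\|\hat\alpha-\alpha'\|\le2s$.

Since $\|\alpha_{\mathrm{in}}\|\le\sqrt s$, the initial residuals are $\OL(1)$. Apply Lemma~\ref{lem:gd}(a) to the displacement $\alpha'-\alpha_{\mathrm{in}}$, with $t=\gamma K_2\in[t_2,2t_2]$. Use the comparator $0$ in its first inequality and $\alpha^*-\alpha_{\mathrm{in}}$ in its second. After replacing $\alpha'$ by $\hat\alpha$, we obtain
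\[
\|\hat\alpha\|=\OL(s^{-1/28}),\qquad
\|\hat f-f^*\|_\emp\le\|\alpha^*\cdot\chi-f^*\|_\emp+\OL(s^{1/28-1/32}).
\]

Both $\hat f-f^*$ and $\alpha^*\cdot\chi-f^*$ have $\Gamma=\OL(s^{-1/28-7/24})$ in Lemma~\ref{lem:uniform}. Since $M\ge s^{-4/3}$,
\[
\Gamma^2/\sqrt M=\OL(s^{2/3-1/14-7/12})=\OL(s^{1/84}).
\]
The empirical and $L^2$ norms of each of these two functions thus differ by $\OL(s^{1/168})$. We conclude that
\[
\|\hat f-f^*\|_{L^2}\le\varepsilon/2+\OL(s^{1/224})\le\varepsilon .
\]
The resource bounds follow from the schedule and $\log M\le d\le1/s$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use a truncated periodic target, as in \cite{szb,lzz}. The additional step is to generate skewed clients by reusing continuous LWE samples.

Put $N=1/s^2$ and $L=\lceil d/s\rceil$. Let $\Delta(u)=4\operatorname{dist}(u,\mathbb Z)$. This function is $1$-periodic and $4$-Lipschitz. At a uniform point of $[0,1)$, its value is uniform on $[0,2]$ and has variance $1/3$. Let $\Delta_L$ equal $\Delta$ on $[-L,L]$ and zero elsewhere. It is a linear combination of $4L+1$ shifted ReLUs with coefficients at most $8$ in absolute value. Hence
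\[
f_w(x)=\Delta_L\big(\sqrt d\,w\cdot x/s\big)
\]
belongs to $\mathcal F(k,A)$ with $k=O(d/s)$ and $A=d^{O(1)}$.

Given $N$ samples $(x^{(l)},u^{(l)})$ from the source in Assumption~\ref{as:clwe}, form the example
\[
x=s\sum_{l=1}^Nx^{(l)},\qquad y=\Delta\Big(\sum_{l=1}^Nu^{(l)}\Big).
\]
Within a client, reuse the first $N-1$ samples and draw a fresh last sample for each example. Use disjoint samples for different clients. The reused part of $x$ has covariance $s^2(N-1)I_d=(1-s^2)I_d$, so the inputs form exactly an $s$-skewed federation. Also form $d$ test examples, each from $N$ fresh samples.

In the planted case, $y=\Delta(\sqrt d\,w\cdot x/s+z')$ with $z'\sim N(0,Nd^{-2c})$. With probability $1-o(1)$, every example has $|w\cdot x|\le\sqrt d$ and $|z'|\le\sqrt N d^{1-c}$. Then $|y-f_w(x)|\le4\sqrt N d^{1-c}$. For a large constant $c$, this is below $s^2$, below $1/d$, and below any prescribed inverse polynomial. The federation is therefore within $o(1)$ in total variation of one that satisfies Assumption~\ref{as:label} with $\zeta=0$.

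Run the supposed learner on this federation and clip its predictions to $[0,2]$. Answer ``planted'' if it finishes within its time bound and its mean squared test error is below $1/6$. In the planted case, with probability at least $2/3-o(1)$, the test error is at most $1/100+o(1)$. In the null case, the test labels are independent of the test inputs and the training data. The test error is then at least $1/3-o(1)$ with probability $1-o(1)$. This distinguishes the two sources with constant advantage and contradicts Assumption~\ref{as:clwe}. \qed

\end{document}
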